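# How many labels are needed to audit a noisy oracle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised methods that allow for label noise often take the error rate of the oracle as an input. We ask when this rate can be learned from the graph and the noisy labels alone. For the two-class Stochastic Block Model (SBM) with known edge probabilities, we determine the minimax estimation error up to a constant factor, uniformly in the degree, the number of labels and the noise level. We also find the number of labels needed to tell the oracle from a coin. On $n$ nodes, this number is of order $\sqrt n$ below the Kesten–Stigum threshold, $n^{1/3}$ at the threshold, and $1$ above it, and we describe the whole crossover. In particular, the error rate can be learned when no classifier does better than a random guess.

## 1 Introduction

A semi-supervised learner with noisy labels must decide how far to trust them. The usual way to decide is to compare a few labels with the ground truth. When no verified label exists, the only available witness is the unlabeled data.

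We study this problem in the model of Avrachenkov and Dreveton [5]. A graph is drawn from a two-class block model. For each node, an oracle reports the true class with probability $\eta_1$, the wrong class with probability $\eta_0$, and is otherwise silent. That work assumes $\eta_1>\eta_0$ and shows that the Maximum A Posteriori (MAP) estimator gives the oracle a weight $\lambda^*$ proportional to $\log(\eta_1/\eta_0)$. Its experiments plug in the true value of this ratio. Can the assumption be checked, and the weight be learned, from the data?

The natural approach is to cluster the graph and count the disagreements with the oracle. However, at or below the Kesten–Stigum threshold the graph cannot be clustered [15], and Kanade, Mossel and Schramm [10] showed that below the threshold a vanishing fraction of labels does not help. We show that the oracle can be audited nevertheless. One explicit quantity $J$ plays the role of a sample size: the best relative error on the reliability of the oracle is of order $(1+J)^{-1/2}$, and a single estimator attains it at every noise level. Our bounds are non-asymptotic and lose no logarithmic factor. They cover sparse graphs exactly at the threshold, where $N$ labels give an error of order $n^{1/4}N^{-3/4}$.

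The closest earlier work concerns the relevance of node metadata. Tests of association between a network and its attributes are developed in [7, 8, 18], and [17] fits the strength of the association together with the communities. To our knowledge, neither the number of labels needed nor the optimal estimation rate was known. The $\sqrt n$ regime has an analogue in regression, where the noise level can be estimated before prediction is possible [11].

Our estimator correlates the labels at the two ends of long paths. With paths of length one, it is a version of Moran's statistic [14]. Weighted self-avoiding paths were used for community detection above the threshold in [9, 12, 16], with lengths of order $\log n$. We need lengths up to order $n^{1/3}$, and we average over a range of lengths.

For the lower bound, we must control the information about one node at finite $n$, throughout the critical window. Information percolation does not give this: the bound of [1] requires symmetric edge channels, and the bound of [19] stops short of the threshold in the sparse SBM. Instead, we reveal a few extra labels, an idea from [13], and derive a differential inequality in the spirit of Aizenman and Barsky [3].

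Section 2 presents the model and the results. Section 3 constructs the estimator, and Section 4 proves the lower bounds. The proofs of two lemmas are postponed to the Appendix.

## 2 Auditing the oracle in a noisy semi-supervised setting

### 2.1 Problem formulation and notations

The classes $Z_1,\dots,Z_n$ are independent and uniform on $\{-1,1\}$. Let $0<p_{\rm out}<p_{\rm in}<1$. Given $Z$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables, with parameter $p_{\rm in}$ if $Z_i=Z_j$ and $p_{\rm out}$ otherwise. This is the model of [5] without degree correction, for which $\lambda^*$ is derived there.

Given $Z$, the answers $s_i$ of the oracle are independent of each other and of $A$. They equal $Z_i$, $-Z_i$ and $0$ with probabilities $\eta_1$, $\eta_0$ and $1-\eta_1-\eta_0$. We define the *label rate* and the *reliability* by
$$
\eta=\eta_1+\eta_0>0,\qquad \rho=\frac{\eta_1-\eta_0}{\eta_1+\eta_0}.
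$$
The error rate of the oracle is $(1-\rho)/2$, and $\lambda^*$ is proportional to $\log\frac{1+\rho}{1-\rho}$. For $\rho$ bounded away from $1$, the relative errors on $\rho$ and on $\lambda^*$ are thus of the same order.

We take $p_{\rm in}$, $p_{\rm out}$ and $\eta$ as known, and write $\mathbb P_\rho$ for the law of $(A,s)$. Replacing $Z$ by $-Z$ shows that $\mathbb P_\rho=\mathbb P_{-\rho}$. Hence the sign of $\rho$ can never be checked, and we let $\rho\in[0,1]$. The loss of an estimator $\widehat\rho$ is
$$
\ell(\widehat\rho,\rho)=\min\{1,(\widehat\rho/\rho-1)^2\}.
$$
The smallest sum of the two error probabilities of a test of $\mathbb P_0$ against $\mathbb P_\rho$ is $\mathcal R(\rho)=1-d_{\rm TV}(\mathbb P_\rho,\mathbb P_0)$.

The strength of the graph is measured by
$$
\kappa=\frac{n(p_{\rm in}-p_{\rm out})^2}{4p(1-p)},\qquad \varepsilon=1-\frac1\kappa,\qquad\text{where } p=\frac{p_{\rm in}+p_{\rm out}}2 .
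$$
The Kesten–Stigum threshold is $\kappa=1$, that is, $\varepsilon=0$. The following assumption is used only for the lower bounds.

**Assumption 2.1.** For a fixed $b<1$, we have $p_{\rm in}-p_{\rm out}\le 2b\min(p,1-p)$.

When $p\le1/2$, this says that the ratio $p_{\rm in}/p_{\rm out}$ is bounded.

*Notations.* The letters $c,C$ denote positive constants that depend at most on $b$ and may change from line to line. We write $\varepsilon_+$ and $\varepsilon_-$ for the positive and negative parts of $\varepsilon$, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Minimax rates for estimation and testing

For $h>0$ and $\rho>0$, let
$$
Q(h)=\varepsilon_++\frac{h}{|\varepsilon|+\sqrt h},\qquad J(\rho)=n\eta\rho^2\,Q(\eta\rho^2).
$$
The function $Q$ is increasing and $Q(h)/h$ is decreasing. Therefore, for $a\ge1$,
$$
Q(h)\le Q(ah)\le aQ(h),\qquad a^2J(\rho)\le J(a\rho)\le a^4J(\rho).\tag{2.1}
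$$
Moreover, $Q(h)\le2$ for $h\le 1$.

**Theorem 2.2.** *Consider an SBM with a noisy oracle, satisfying Assumption 2.1. The following hold for every $\rho\in(0,1]$.*

*(a) The output $\widehat\rho$ of Algorithm 3.1, which does not use $\rho$, satisfies*
$$
\mathbb E_\rho\,\ell(\widehat\rho,\rho)\le\frac{C}{1+J(\rho)}.
$$

*(b) Every estimator $\widetilde\rho$ satisfies*
$$
\sup_{\rho'\in[\rho/2,\rho]}\mathbb E_{\rho'}\,\ell(\widetilde\rho,\rho')\ge\frac{c}{1+J(\rho)}.
$$

*(c) The testing error satisfies $1-C\,J(\rho)^{1/4}\le\mathcal R(\rho)\le C/J(\rho)$.*

By (2.1), $J$ varies by a factor of at most $16$ on $[\rho/2,\rho]$, so (a) and (b) match. The oracle enters the rate only through
$$
w=n\eta\rho^2=\frac{n(\eta_1-\eta_0)^2}{\eta_1+\eta_0},
$$
the number of labels discounted for their noise.

**Corollary 2.3** (Number of labels needed). *Consider a sequence of models satisfying Assumption 2.1, and let*
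$$
w_*=\begin{cases}\sqrt{n|\varepsilon|}, & \varepsilon<-n^{-1/3},\\ n^{1/3}, & |\varepsilon|\le n^{-1/3},\\ 1/\varepsilon, & \varepsilon>n^{-1/3}.\end{cases}
$$
*If $w\gg w_*$, then $\widehat\rho/\rho\to1$ in probability and $\mathcal R(\rho)\to0$. If $w=O(w_*)$, no estimator has vanishing risk uniformly on $[\rho/2,\rho]$. If $w\ll w_*$, then $\mathcal R(\rho)\to1$.*

*Proof.* We have $J=wQ(w/n)$. In each of the three cases, substitution gives $w_*Q(w_*/n)\in[1/2,2]$. By (2.1), up to a factor $2$, $J$ lies between $w/w_*$ and $(w/w_*)^2$. We conclude with Theorem 2.2. ∎

When $\kappa\ge2$, we have $J\asymp w$, the same order as if the true classes were known. The picture is richer for sparse graphs.

**Corollary 2.4** (Auditing in the constant degree regime). *Let $p_{\rm in}=c_{\rm in}/n$ and $p_{\rm out}=c_{\rm out}/n$, with $c_{\rm in}>c_{\rm out}>0$ and $\rho\in(0,1]$ fixed. Let $N=\eta n\ge1$. Up to constants depending on $c_{\rm in},c_{\rm out},\rho$, the square root of the minimax risk on $[\rho/2,\rho]$ is as follows.*

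| Regime | Optimal error | It vanishes if and only if |
|---|---|---|
| $(c_{\rm in}-c_{\rm out})^2<2(c_{\rm in}+c_{\rm out})$ | $\min(1,\ n^{1/2}N^{-1})$ | $N\gg n^{1/2}$ |
| $(c_{\rm in}-c_{\rm out})^2=2(c_{\rm in}+c_{\rm out})$ | $\min(1,\ n^{1/4}N^{-3/4})$ | $N\gg n^{1/3}$ |
| $(c_{\rm in}-c_{\rm out})^2>2(c_{\rm in}+c_{\rm out})$ | $N^{-1/2}$ | $N\gg1$ |

*Proof.* Here $\kappa=\frac{(c_{\rm in}-c_{\rm out})^2}{2(c_{\rm in}+c_{\rm out})}(1+O(1/n))$. Hence $Q(\eta\rho^2)$ is of order $\eta$, $\sqrt\eta$ and $1$ in the three rows. ∎

In the first two rows, no classifier beats a random guess on the unlabeled nodes as long as $N=o(n)$; see the comment after Proposition 4.3. In the second row, when $n^{1/3}\ll N\ll n^{1/2}$, with high probability no two labeled nodes are even adjacent. The error rate of the oracle can still be estimated consistently.

## 3 Estimation using long paths

### 3.1 The path statistic

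A *path of length $k$* is a sequence $\pi=(v_0,\dots,v_k)$ of distinct nodes. Its edges are the pairs $\{v_{i-1},v_i\}$, whether or not they are present in the graph. Let
$$
Y_{ij}=\frac{2(A_{ij}-p)}{p_{\rm in}-p_{\rm out}},\qquad X_\pi=\frac{s_{v_0}s_{v_k}}{\eta^2}\prod_{i=1}^kY_{v_{i-1}v_i}.
$$
For $h\in(0,1]$, we choose the length scale
$$
L(h)=\begin{cases}\big\lceil (|\varepsilon|+\sqrt h)^{-1}\big\rceil, & \varepsilon\le\sqrt h,\\[2pt] \big\lceil \varepsilon^{-1}\big(1+\log(\varepsilon^2/h)\big)\big\rceil, & \varepsilon>\sqrt h.\end{cases}
$$
Since $1+2\log y\le 2y$ for $y\ge1$, in both cases
$$
h\,L(h)^2\le9.\tag{3.1}
$$
Let $r\in(0,1]$ be a guess for $\rho$ with $n\eta r^2\ge36$, and let $L=L(\eta r^2)$. Then $4L^2\le n$ by (3.1). With $\Pi_k$ the set of paths of length $k$, we define
$$
T(r)=\frac1L\sum_{k=L}^{2L-1}\frac1{|\Pi_k|}\sum_{\pi\in\Pi_k}X_\pi .
$$

> **Algorithm 3.1.** Estimation of the reliability of the oracle.
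>
> **Input:** adjacency matrix $A$, oracle information $s$, parameters $p_{\rm in},p_{\rm out},\eta$.
>
> **For** $r=1,\frac12,\frac14,\dots$, as long as $n\eta r^2\ge36$: if $T(r)\ge r^2/2$, **return** $\widehat\rho=\min(1,\sqrt{T(r)})$.
>
> If the loop ends, **return** $\widehat\rho=0$.

### 3.2 Error of the estimator

**Proposition 3.2.** *There are absolute constants $J_0\ge72$ and $C$ such that, for all $r\in(0,1]$ with $J(r)\ge J_0$ and all $\rho\in[0,1]$,*
$$
\mathbb E_\rho T(r)=\rho^2,\qquad \operatorname{Var}_\rho T(r)\le C\,\frac{\max(\rho,r)^4}{J(r)}.
$$

*Proof.* Let $h=\eta r^2$, $L=L(h)$ and $Q=Q(h)$. As $J(r)\le2nh$, we have $nh\ge36$, so $T(r)$ is defined. We first compute the moments of two paths, then sum over the ways in which they can overlap, and finally insert the value of $L$.

(i) A direct computation gives, for a number $\zeta$ depending only on $p_{\rm in}$ and $p_{\rm out}$,
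$$
\mathbb E[Y_{uv}\mid Z]=Z_uZ_v,\qquad \mathbb E[Y_{uv}^2\mid Z]=\frac n\kappa(1+\zeta Z_uZ_v).
$$
Also $\mathbb E[s_u\mid Z]=\eta\rho Z_u$ and $\mathbb E[s_u^2\mid Z]=\eta$. The product of $Z_uZ_v$ over the edges of a path equals the product of the classes of its endpoints. Thus $\mathbb E_\rho X_\pi=\rho^2$.

Suppose that $\pi$ and $\pi'$ have $a$ common edges and $j\in\{0,1,2\}$ common endpoints. In $\mathbb E[X_\pi X_{\pi'}\mid Z]$, the signs coming from the other edges cancel the signs coming from the other endpoints. The common edges form a forest, so the variables $Z_uZ_v$ on them are independent and centered, and the terms in $\zeta$ vanish on average. Therefore, with $0^0=1$,
$$
\mathbb E_\rho X_\pi X_{\pi'}=\rho^{4-2j}\eta^{-j}(n/\kappa)^a\le\max(\rho,r)^4\,h^{-j}(n/\kappa)^a.\tag{3.2}
$$
In particular, paths with $a=j=0$ are uncorrelated. Let $\mathbf E$ be the average over two independent paths, each obtained by drawing a uniform length in $\{L,\dots,2L-1\}$ and then a uniform path of that length. It remains to show that
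$$
\mathcal V:=\mathbf E\big[h^{-j}(n/\kappa)^a\,1(a+j>0)\big]\le\frac{C}{nhQ}.
$$

(ii) Fix $\pi$ and the length of $\pi'$. The common edges and the common endpoints form a graph whose connected components are disjoint subpaths of both $\pi$ and $\pi'$. We describe a component by its *pattern* $\omega$. The pattern consists of the number $a_\omega\ge0$ of edges, the position in $\pi$, the position in $\pi'$ and, if $a_\omega\ge1$, whether the two paths traverse the component in the same direction. It determines the number $j_\omega$ of common endpoints in the component, and it prescribes $a_\omega+1$ entries of $\pi'$.

For $v\le 2L$, the probability that $v$ given entries of $\pi'$ take given values is at most
$$
\frac1{n(n-1)\cdots(n-v+1)}\le\frac{n^{-v}}{1-v^2/(2n)}\le2n^{-v}.
$$
Hence the paths $\pi'$ with a given set of patterns contribute at most $2\prod_\omega n^{-1}\kappa^{-a_\omega}h^{-j_\omega}$.

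For each value of $a_\omega$, there are at most $8L^2$ patterns with $j_\omega=0$. There are at most $4$ patterns with $j_\omega=1$, since such a pattern is fixed by which end of $\pi$ meets which end of $\pi'$. Finally, $j_\omega=2$ means that $\pi'$ is $\pi$ or its reverse, which requires equal lengths. Summing over non-empty sets of patterns and averaging over the lengths, we obtain
$$
\mathcal V\le2(e^{\Omega}-1)+\frac{4G'}{nh},\qquad \Omega=\frac{(8L^2+4/h)\,G}{n}\le\frac{76\,G}{nh},\tag{3.3}
$$
where we used (3.1), and where
$$
G=\sum_{a=0}^{2L-1}\kappa^{-a},\qquad G'=\frac1{hL^2}\sum_{k=L}^{2L-1}\kappa^{-k}.
$$

(iii) We claim that $G,G'\le C/Q$. Recall that $\kappa^{-1}=1-\varepsilon$.

Suppose that $\varepsilon\le\sqrt h$, and let $u=|\varepsilon|+\sqrt h$. Then $\varepsilon_+\le 2h/u$, so $Q\le3h/u$. For $a\le2L-1$,
$$
\kappa^{-a}\le(1+u)^{2L-1}\le e^4uL.
$$
Indeed, $L=1$ if $u\ge1$, and $1\le uL\le2$ otherwise. Thus $G\le2e^4uL^2\le18e^4u/h$ and $G'\le e^4u/h$, as claimed.

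Suppose now that $\varepsilon>\sqrt h$. Then $Q\le2\varepsilon$ and $G\le1/\varepsilon$. For $k\ge L$ we have $\kappa^{-k}\le e^{-\varepsilon L}\le h/\varepsilon^2$, so $G'\le1/(L\varepsilon^2)\le1/\varepsilon$. The claim holds again.

It follows that $\Omega\le C/J(r)$, which is at most $1$ if $J_0$ is large enough. Then (3.3) gives $\mathcal V\le C/J(r)$. ∎

*Proof of the upper bounds in Theorem 2.2.* We may assume that $J(\rho)\ge16J_0$, as the bounds are otherwise trivial. By (2.1), Proposition 3.2 applies to every $r\in[\rho/2,1]$.

For (c), we reject $\mathbb P_0$ when $T(\rho)\ge\rho^2/2$. By Chebyshev's inequality, both error probabilities are at most $C/J(\rho)$.

For (a), let $r_0$ be the power of $1/2$ in $[\rho,2\rho)$. If $r\ge2r_0$, then $\rho^2\le r^2/4$, and
$$
\mathbb P_\rho\big(T(r)\ge r^2/2\big)\le\frac C{J(r)}\le\frac{C\rho^2}{r^2J(\rho)}.
$$
These probabilities sum to at most $C/J(\rho)$. For $r=r_0/2\in[\rho/2,\rho)$, we have $\mathbb P_\rho(T(r)<r^2/2)\le C/J(\rho)$. Hence, outside an event of probability $C/J(\rho)$, the algorithm stops at $r_0$ or $r_0/2$. When it stops at $r$, the loss is at most $(T(r)/\rho^2-1)^2$. For each of these two values of $r$, this quantity has expectation at most $C/J(\rho)$. ∎

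**Remark 3.3** (Running time). As in [9], the sum over paths can be approximated by color coding [4]. Color the nodes uniformly with $2L$ colors. Keep the paths whose nodes have distinct colors, and divide each term by the probability of being kept, which is at least $e^{-2L}$. Dynamic programming over the set of colors and the last node computes the result in time $e^{O(L)}n^{O(1)}$. Its conditional mean is $T(r)$. Its second moment is at most $e^{4L}\,\mathbb E T(r)^2$, because the moments in (3.2) are non-negative. Averaging $\lceil ne^{4L}\rceil$ colorings adds at most $\mathbb ET(r)^2/n$ to the variance, which preserves Proposition 3.2 since $J(r)\le2n$.

When $\kappa$ is bounded away from $1$, we have $L=O(\log n)$, and the optimal rate is attained in polynomial time. We do not know whether this is possible at the threshold.

## 4 Lower bounds

### 4.1 Information about a single node

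For a uniform sign $X$ and an observation $W$ with finitely many values, let
$$
\chi(X;W)=\mathbb E\big[\mathbb E[X\mid W]^2\big]
$$
be their $\chi^2$-information. By Jensen's inequality, it does not decrease when observations are added.

We need two lemmas. The first is a quantitative form of the known subadditivity of this information [2, 6].

**Lemma 4.1.** *Let $W,W'$ be conditionally independent given $X$, with $|\mathbb E[X\mid W']|\le b'\le1$. Then*
$$
\chi(X;W,W')\le\chi(X;W)+\chi(X;W')-\frac{1-b'^2}{2}\,\chi(X;W)\,\chi(X;W').
$$

The second describes what the edges of a new node say about its class, when the classes of the other nodes have an arbitrary joint law.

**Lemma 4.2.** *Let Assumption 2.1 hold, with $\kappa\le2$. Let $\sigma\in\{-1,1\}^n$ be random, with mean $m$ and covariance matrix $\Sigma$, and let $X$ be an independent uniform sign. Given $(\sigma,X)$, let $B_1,\dots,B_n$ be independent Bernoulli variables, where $B_j$ has parameter $p_{\rm in}$ if $\sigma_j=X$ and $p_{\rm out}$ otherwise. Then, with $x=\kappa\|m\|^2/n$,*
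$$
\chi(X;B)\le x-cx^2+C\Big(\frac{\|\Sigma\|_F^2}{n^2}+\frac1n\Big).
$$

Three features of this bound matter at the threshold: the coefficient of $x$ is exactly one, the term in $x^2$ is negative, and the error is quadratic in $\Sigma$.

**Proposition 4.3.** *Let Assumption 2.1 hold. Let each $W_i$ be obtained by passing $Z_i$ through the same channel, the $W_i$ being independent of each other and of $A$ given $Z$. If $h>0$ satisfies $\chi(Z_i;W_i)\le h$, then*
$$
q:=\chi\big(Z_1;A,(W_j)_{j\ne1}\big)\le C\Big(Q(h)+\frac1{nh}\Big).
$$

*Proof.* The claim is trivial if $h<1/n$. It is also trivial if $\kappa>2$, since then $Q(h)\ge1/2$. Revealing $Z_2,\dots,Z_n$ and applying Lemma 4.1 to the variables $A_{1j}$, each of which then carries information $\kappa/n$, gives $q\le\kappa$. This settles the case $\kappa\le2$, $h>1$, where $Q(h)\ge1/(|\varepsilon|+1)\ge\kappa/3$.

From now on, $\kappa\le2$ and $1/n\le h\le1$. In addition to $(A,W)$, we reveal each $Z_i$ independently with probability $t\in[0,h]$. Let $m$ and $\Sigma$ be the posterior mean and covariance of $Z$, and let
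$$
M(t)=\mathbb E\,m_1^2=\tfrac1n\mathbb E\|m\|^2 .
$$
Let $q(t)$ be the information about $Z_1$ when $W_1$ and the possible revelation of $Z_1$ are withheld. By Lemma 4.1,
$$
q\le q(t)\le M(t)\le q(t)+2h.\tag{4.1}
$$
We bound the covariance by $M'$, deduce a differential inequality, and integrate it.

(i) The function $M$ is a polynomial. Its derivative is the sum over $j$ of the increase of $\frac1n\mathbb E\|m\|^2$ when node $j$ passes from unrevealed to revealed. Let $\widetilde m$ and $\widetilde\Sigma$ be the posterior mean and covariance with $j$ unrevealed. Revealing $Z_j$ changes $\widetilde m_i$ by $\widetilde\Sigma_{ij}(Z_j-\widetilde m_j)/\widetilde\Sigma_{jj}$, with the convention $0/0=0$. This raises the conditional mean square of that coordinate by $\widetilde\Sigma_{ij}^2/\widetilde\Sigma_{jj}\ge\widetilde\Sigma_{ij}^2$. Moreover, $\Sigma_{ij}$ equals $\widetilde\Sigma_{ij}$ if $j$ is unrevealed and $0$ otherwise. Hence
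$$
M'(t)\ge\tfrac1n\,\mathbb E\|\Sigma\|_F^2\ge0.\tag{4.2}
$$

(ii) Add a node $0$, with a uniform class and with edges drawn from the model, but with no observation of its own. If we deleted node $n$ and its observations, the information about $Z_0$ would be exactly $q(t)$. The information about $Z_0$ is therefore at least $q(t)$. We bound it by Lemma 4.2, conditionally on all the observations concerning nodes $1,\dots,n$. Jensen's inequality and (4.2) give
$$
q(t)\le\kappa M(t)-c\kappa^2M(t)^2+\frac Cn\big(M'(t)+1\big).\tag{4.3}
$$
Together with (4.1) and $1/n\le h$, this yields
$$
(1-\kappa)M+c\kappa^2M^2\le Ch+\frac Cn M'\qquad\text{on }[0,h].\tag{4.4}
$$

(iii) Suppose first that $\kappa\le1/2$. As $0\le M\le1$, there is $t\in(0,h)$ with $M'(t)\le1/h$. At this point, (4.4) gives $M(t)\le Ch+C/(nh)$, and (4.3) gives $q\le C\kappa h+C/(nh)$. This suffices, because $Q(h)\ge h/(|\varepsilon|+1)=\kappa h$.

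Suppose now that $1/2<\kappa\le2$. Dividing (4.4) by $\kappa$, we find constants $c_1,C_1$ such that
$$
c_1M^2\le\varepsilon M+C_1h+\frac{C_1}nM'\qquad\text{on }[0,h].\tag{4.5}
$$
Write $Q=Q(h)$. If $\varepsilon\ge-\sqrt h$, then $Q\ge\sqrt h/2$. Otherwise, $Q\ge h/(2\varepsilon_-)$. Thus $h\le4Q^2+2\varepsilon_-Q$, and also $\varepsilon_+\le Q$.

Let $K$ be a large constant. If $M(0)\le KQ$, we are done by (4.1). If not, then $M\ge KQ$ on $[0,h]$, and
$$
\varepsilon M+C_1h\le\Big(\frac1K+\frac{4C_1}{K^2}\Big)M^2-\Big(1-\frac{2C_1}K\Big)\varepsilon_-M\le\frac{c_1}2M^2 .
$$
Then (4.5) gives $(-1/M)'\ge c_1n/(2C_1)$ on $[0,h]$. Integrating, we obtain $q\le M(0)\le2C_1/(c_1nh)$. ∎

An unlabeled node is correctly classified with probability at most $(1+\sqrt q)/2$, where $W=s$. Taking $h=\max(\eta,n^{-2/3})$ proves the statement on classification made after Corollary 2.4.

### 4.2 Divergence between two oracles

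To compare two reliabilities, we confine their difference to a random set of nodes, on which one of the two oracles answers at random.

**Lemma 4.4.** *Let Assumption 2.1 hold. Let $\nu\in(0,1]$ and $\alpha,\beta\in[0,1]$, and set $\rho'=(1-\nu)\alpha$ and $\rho''=\rho'+\nu\beta$. For every positive $H\ge\eta\max(\alpha,\beta)^2$,*
$$
\mathrm{KL}(\mathbb P_{\rho''}\,\|\,\mathbb P_{\rho'})\le C\,n\eta\nu\beta^2\Big(Q(H)+\frac1{nH}\Big).
$$

*Proof.* Put each node in a set $S$ independently with probability $\nu$. We define two laws $P'$ and $P''$, both with label rate $\eta$. Outside $S$, the oracle has reliability $\alpha$ under both. Inside $S$, it has reliability $0$ under $P'$ and $\beta$ under $P''$. The marginal laws of $(A,s)$ are $\mathbb P_{\rho'}$ and $\mathbb P_{\rho''}$. By data processing, it is enough to bound the divergence when $S$ is also observed.

The triple $(A,S,s_{S^c})$ has the same law under $P'$ and $P''$. Given this triple, we expose the answers $s_i$, $i\in S$, in increasing order. Let $\mu_i$ be the conditional mean of $Z_i$ under $P''$ just before $s_i$ is exposed. The conditional probability of $s_i=\pm1$ is $\eta(1\pm\beta\mu_i)/2$ under $P''$ and $\eta/2$ under $P'$. The Kullback–Leibler divergence of these two laws is at most their $\chi^2$-divergence, which is $\eta\beta^2\mu_i^2$.

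Let $W_j=(1(j\in S),s_j)$. Under $P''$ we have $\chi(Z_j;W_j)=\eta(\nu\beta^2+(1-\nu)\alpha^2)\le H$. On the event $\{i\in S\}$, the variables exposed before $s_i$ are functions of $(A,(W_j)_{j\ne i})$. This event is independent of $(Z,A,(W_j)_{j\ne i})$. Hence $E''[1(i\in S)\mu_i^2]\le\nu q$, with $q$ as in Proposition 4.3. By the chain rule, the divergence is at most $n\eta\nu\beta^2q$, and that proposition ends the proof. ∎

*Proof of the lower bounds in Theorem 2.2.* Let $h=\eta\rho^2$ and $J=J(\rho)$.

For (c), we may assume that $J\le1$. We apply Lemma 4.4 with $\nu=1$, $\alpha=0$, $\beta=\rho$ and $H=h/\sqrt J$. By (2.1),
$$
\mathrm{KL}(\mathbb P_\rho\,\|\,\mathbb P_0)\le Cnh\Big(\frac{Q(h)}{\sqrt J}+\frac{\sqrt J}{nh}\Big)=2C\sqrt J .
$$
Pinsker's inequality gives $d_{\rm TV}(\mathbb P_\rho,\mathbb P_0)\le CJ^{1/4}$.

For (b), we take $\nu=1/2$, $\alpha=\rho$, $\beta=\delta\rho$ and $H=h$, where $\delta\in(0,1]$. Then $\rho'=\rho/2$ and $\rho''=(1+\delta)\rho/2$ lie in $[\rho/2,\rho]$, and the divergence is at most $C\delta^2(1+J)$. Choose $\delta^2=c/(1+J)$, with $c$ so small that $d_{\rm TV}(\mathbb P_{\rho''},\mathbb P_{\rho'})\le1/2$. Any number is at distance at least $\delta\rho/4$ from $\rho'$ or from $\rho''$, so $\ell(\widetilde\rho,\rho')+\ell(\widetilde\rho,\rho'')\ge\delta^2/16$. Integrating against the minimum of the two laws gives
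$$
\mathbb E_{\rho'}\ell(\widetilde\rho,\rho')+\mathbb E_{\rho''}\ell(\widetilde\rho,\rho'')\ge\frac{\delta^2}{32},
$$
which proves (b). ∎

## References

[1] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[2] E. Abbe and E. Boix-Adserà. Subadditivity beyond trees and the chi-squared mutual information. *ISIT*, 2019.

[3] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108, 1987.

[4] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42, 1995.

[5] K. Avrachenkov and M. Dreveton. Almost exact recovery in noisy semi-supervised learning. arXiv:2007.14717.

[6] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[7] B. K. Fosdick and P. D. Hoff. Testing and modeling dependencies between a network and nodal attributes. arXiv:1306.4708.

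[8] A. Fuchs-Kreiss and K. Levin. Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772.

[9] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[10] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62, 2016.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[12] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[14] P. A. P. Moran. Notes on continuous stochastic phenomena. *Biometrika* 37, 1950.

[15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

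[16] E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica* 38, 2018.

[17] M. E. J. Newman and A. Clauset. Structure and inference in annotated networks. *Nature Communications* 7, 2016.

[18] L. Peel, D. B. Larremore and A. Clauset. The ground truth about metadata and community detection in networks. arXiv:1608.05878.

[19] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

## A Combining two observations

*Proof of Lemma 4.1.* Let $u=\mathbb E[X\mid W]$ and $v=\mathbb E[X\mid W']$. The pair $(W,W')$ has density $1+uv$ with respect to the product of its marginals, and $\mathbb E[X\mid W,W']=(u+v)/(1+uv)$. Thus $\chi(X;W,W')$ is the expectation of $(u+v)^2/(1+uv)$ under the product law, where the ratio is set to $0$ if $uv=-1$. For $uv>-1$,
$$
\begin{aligned}
\frac{(u+v)^2}{1+uv}&=u^2+v^2+uv(2-u^2-v^2)-\frac{u^2v^2(2-u^2-v^2)}{1+uv}\\
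&\le u^2+v^2+uv(2-u^2-v^2)-\frac{1-b'^2}2u^2v^2 .
\end{aligned}
$$
The resulting inequality also holds if $uv=-1$. Under the product law, $u$ and $v$ are independent and centered, so $uv(2-u^2-v^2)$ has mean zero. Taking expectations ends the proof. ∎

## B Adding one node

*Proof of Lemma 4.2.* Let $\mathsf E$ be the expectation under which the $B_j$ are independent Bernoulli$(p)$ variables, and let $\|\cdot\|_2$ be the associated $L^2$ norm. Define
$$
g_j=\frac{(p_{\rm in}-p_{\rm out})(B_j-p)}{2p(1-p)} .
$$
We have $\mathsf Eg_j=0$, $\mathsf Eg_j^2=\kappa/n$ and, by Assumption 2.1, $|g_j|\le b$. For $S\subset[n]$, let $g_S=\prod_{j\in S}g_j$, and define $\sigma_S$ and $m_S$ likewise. The $g_S$ form an orthogonal basis, with $\|g_S\|_2^2=(\kappa/n)^{|S|}$. Let $\mathcal H$ be the span of those with $|S|\ge2$.

Write $\langle\cdot\rangle$ for the average over $\sigma$. Given $X=\pm1$, the density of $B$ with respect to the Bernoulli$(p)$ product law is $\langle\prod_j(1\pm g_j\sigma_j)\rangle=U\pm V$, where
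$$
U=\sum_{|S|\text{ even}}\langle\sigma_S\rangle g_S,\qquad V=\sum_{|S|\text{ odd}}\langle\sigma_S\rangle g_S .
$$
Therefore $|V|<U$ and $\chi(X;B)=\mathsf E[V^2/U]$.

Let $U_0,V_0$ be the same sums with $m_S$ in place of $\langle\sigma_S\rangle$. They correspond to independent $\sigma_j$ with means $m_j$. Set $x_j=\kappa m_j^2/n$, so that $x=\sum_jx_j\le2$, and set $D=\|\Sigma\|_F/n$. We first treat the independent case and then compare the general case with it.

(i) If the $\sigma_j$ are independent, then the $B_j$ are conditionally independent given $X$, with $\mathbb E[X\mid B_j]=m_jg_j$ and $\chi(X;B_j)=x_j$. Let $\gamma=(1-b^2)/2$ and $\chi_j=\chi(X;B_1,\dots,B_j)$. Lemma 4.1 gives $1-\gamma\chi_j\ge(1-\gamma\chi_{j-1})(1-\gamma x_j)$. By induction and Bonferroni's inequality,
$$
1-\gamma\chi_n\ge\prod_j(1-\gamma x_j)\ge1-\gamma x+\frac{\gamma^2}2\Big(x^2-\sum_jx_j^2\Big)-\frac{\gamma^3x^3}6 .
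$$
Since $\gamma x\le1$ and $\sum_jx_j^2\le4/n$, we obtain
$$
\mathsf E[V_0^2/U_0]\le x-\frac\gamma3x^2+\frac1n.\tag{B.1}
$$

(ii) We return to a general law. Let $\xi=\sigma-m$, and let $\xi'$ be an independent copy. As $\|\xi\|\le2\sqrt n$, for $j\ge2$,
$$
\|\langle\xi^{\otimes j}\rangle\|^2=\langle(\xi\cdot\xi')^j\rangle\le(4n)^{j-2}\|\Sigma\|_F^2\le(4n)^jD^2 .
$$
In the expansion of $\langle(m+\xi)^{\otimes k}\rangle$, the terms that are linear in $\xi$ vanish. Using $\|m\|\le\sqrt n$, we get
$$
\|\langle\sigma^{\otimes k}\rangle-m^{\otimes k}\|\le\sum_{j=2}^k\binom kj(\sqrt n)^{k-j}(2\sqrt n)^jD\le(3\sqrt n)^kD .
$$
Each set $S$ of size $k$ corresponds to $k!$ entries of this tensor. Hence $U-U_0$ and $V-V_0$ belong to $\mathcal H$, and
$$
\|U-U_0\|_2^2+\|V-V_0\|_2^2\le\sum_{k\ge2}\frac{(9\kappa)^k}{k!}D^2\le CD^2.\tag{B.2}
$$
Furthermore, $\|U_0-1\|_2^2\le\cosh x-1\le Cx^2$, so that
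$$
\|U-1\|_2\le C(x+D).\tag{B.3}
$$

(iii) Let $f=V_0/U_0$. Then $f=\tanh(\sum_j\tau_j)$, where $\tau_j=\operatorname{artanh}(m_jg_j)$ satisfies $|\tau_j|\le|m_jg_j|/(1-b^2)$. We claim that the projections of $f$ and $f^2$ on $\mathcal H$ have norm at most $Cx$.

Let $\varphi$ be $\tanh$ or $\tanh^2$, so that $|\varphi''|\le2$, and let $F=\varphi(\sum_k\tau_k)$. For $i<j$, write $\tau=\sum_{k\ne i,j}\tau_k$ and
$$
F_{ij}=\varphi(\tau+\tau_i+\tau_j)-\varphi(\tau+\tau_i)-\varphi(\tau+\tau_j)+\varphi(\tau).
$$
Then $|F_{ij}|\le2|\tau_i\tau_j|$, so $\|F_{ij}\|_2^2\le Cx_ix_j$. None of the last three terms depends on both $B_i$ and $B_j$. Thus $F$ and $F_{ij}$ have the same component on $g_S$ whenever $S\supset\{i,j\}$. Every $S$ with $|S|\ge2$ contains a pair, so the projection of $F$ on $\mathcal H$ has squared norm at most $\sum_{i<j}\|F_{ij}\|_2^2\le Cx^2$. This proves the claim.

(iv) Let $R=V-fU=(V-V_0)-f(U-U_0)$. We have $|R|\le2U$ and, by (B.2), $\|R\|_2\le CD$. From the identities $V^2/U=2fV-f^2U+R^2/U$ and $V_0^2/U_0=2fV_0-f^2U_0$, it follows that
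$$
\mathsf E\frac{V^2}U-\mathsf E\frac{V_0^2}{U_0}=\mathsf E\big[2f(V-V_0)-f^2(U-U_0)\big]+\mathsf E\frac{R^2}U .
$$
Since $V-V_0$ and $U-U_0$ lie in $\mathcal H$, step (iii) and (B.2) bound the first term by $CxD$.

For the second term, $R^2/U\le2R^2$ when $U\ge1/2$, and $R^2/U\le2|R|\le4|R|\,|U-1|$ when $U<1/2$. By (B.3),
$$
\mathsf E\frac{R^2}U\le2\|R\|_2^2+4\|R\|_2\|U-1\|_2\le C(xD+D^2).
$$
Combining these bounds with (B.1) gives
$$
\chi(X;B)\le x-\frac\gamma3x^2+\frac1n+C(xD+D^2).
$$
Finally, $CxD\le\frac\gamma6x^2+\frac{3C^2}{2\gamma}D^2$, which proves the lemma with $c=\gamma/6$. ∎
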